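# The entropy collapse of generative networks with inverse weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of Gaussian equivalence, Goldt et al. met one generator on which learning behaves anomalously: $x=\operatorname{sign}(A^{-1}\operatorname{sign}(Ac))$, where $A$ is an $N\times N$ Gaussian matrix and $c$ a Gaussian latent vector. We ask how much this network actually generates. Its hidden layer has entropy of order $N$, and $A^{-1}$ is a bijection. Nevertheless, we prove that the output has entropy of order $N^{2/3}$, and we compute the prefactor exactly. The prefactor remains random as $N\to\infty$ and is an explicit function of the smallest singular values of $A$. With $n=o(N)$ extra hidden units, the same formula holds on the scale $N^{2/3}(n+1)^{1/3}$. As a consequence, no student of any size asymptotically beats a constant predictor on these data. The proof rests on an equivalence between a sign layer and a Gaussian channel that remains sharp when the information per output bit tends to zero.

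## 1 Introduction

Consider a supervised task whose inputs $x=\mathcal G(c)\in\mathbb R^N$ are produced by a generative network from a latent vector $c\sim\mathcal N(0,I_N)$. The labels come from a teacher that reads the latent vector,

$$y=\sum_{j=1}^M\tilde v^j\,\tilde g(\nu^j),\qquad \nu=\tilde Wc/\sqrt N. \tag{1}$$

This is the deep hidden manifold model of Goldt et al. (2020). Their *Gaussian equivalence property* (GEP) asserts that $\nu$ and the pre-activations $\lambda=Wx/\sqrt N$ of a narrow student are asymptotically jointly Gaussian. It is usually applied by treating a non-linearity as a linear map plus independent noise. For a standard Gaussian argument,

$$\operatorname{sign}(t)\ \rightsquigarrow\ \sqrt{2/\pi}\;t+\kappa\,\xi,\qquad \kappa^2=1-2/\pi,\quad \xi\sim\mathcal N(0,1). \tag{2}$$

A generator has no such supply of noise. The substitution therefore leaves open how much randomness its output contains, and this quantity limits every learner, narrow or not.

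**The inverse generator.** To probe strongly correlated weights, Goldt et al. (2020, App. E) built a two-layer generator whose second weight matrix inverts the first. We allow $n\ge0$ extra hidden units and study

$$x=\operatorname{sign}\big(A^{+}\operatorname{sign}(Ac)\big),\qquad A^+=(A^\top A)^{-1}A^\top, \tag{3}$$

where $A\in\mathbb R^{(N+n)\times N}$ has i.i.d. standard Gaussian entries. Their model is $n=0$. They observed a very large eigenvalue of the covariance $\Omega=\mathbb E_c\,xx^\top$, and saw the second-layer weights of the student decay to zero during training. They left the explanation open.

**How much does it generate?** Let $H_A$ be the Shannon entropy of $x$ for fixed $A$, in nats. Without the inner sign, the output would be $\operatorname{sign}(c)$ and the entropy would be $N\log2$. We show that with it, all but a vanishing fraction is lost. Specifically, we give:

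(i) An exact asymptotic formula for $H_A$ for every $n=o(N)$, the **Entropy Collapse Theorem** (Sec. 2).

(ii) A formula for the entropy of a random sign layer whose input has an arbitrary distribution of sub-extensive complexity (Theorem 4). Its error is small compared with that complexity, rather than merely $o(N)$.

(iii) Two consequences for learning (Sec. 3). No student can predict the labels, and the GEP for independent weights fails for fixed $n$ but holds once $n\to\infty$.

**Further related work.** The information in a layer of binary units was studied with the replica method by Nadal and Parga (1993). Barbier et al. (2019) proved the formula for one Gaussian layer with i.i.d. inputs; it gives the hidden layer of (3) an entropy of order $N$. Gabrié et al. (2018) and Chen and Xia (2021) proved formulas for two and for finitely many independent Gaussian layers. Reeves (2017) proposed a general calculus in which each layer is summarised by its behaviour in Gaussian noise. These formulas concern independent layers and have error $o(N)$, so they neither cover (3) nor resolve its scale.

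Luneau et al. (2020) reached a sublinear regime for sparse i.i.d. signals, with mutual information proportional to the number of measurements. For general priors, metric entropy gives bounds rather than exact constants (Haussler and Opper, 1997); see Ma et al. (2026) for one-bit recovery guarantees of this type. Gaussian equivalence for training and test errors was established by Hu and Lu (2023) and Montanari and Saeed (2022), and its limits are examined by Wen et al. (2025) and Yaakoubi et al. (2026). We know of no earlier theorem about the generator (3).

## 2 The Entropy Collapse Theorem

### 2.1 Statement of the theorem

Let $H_2$ be the binary entropy function and $\Phi$ the standard normal distribution function. Define

$$\gamma=\frac1{\sqrt{2\pi}}\int_{\mathbb R}H_2(\Phi(v))\,dv\approx0.72,\qquad \bar n=n+1,\qquad m=N^{2/3}\bar n^{1/3}.$$

Write $s_1\le\dots\le s_N$ for the singular values of $A$ and put $\beta_k=\sqrt N s_k$. For fixed $n$, the sequence $(\beta_k)$ converges in finite-dimensional distributions to the *hard-edge process* $(\beta_k^\infty)_{k\ge1}$ (Ramírez and Rider, 2009).

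**Theorem 1 (Entropy Collapse Theorem).** *Let $N\to\infty$ with $n=o(N)$, and let $\xi$ be a standard Gaussian vector. Then*

$$H_A=\tfrac32\,\gamma^{2/3}\,N\;\mathbb E_\xi\|A^+\xi\|^{-2/3}+o_{\mathbb P}(m), \tag{4}$$

*and $H_A/m$ is bounded away from $0$ and $\infty$ in probability. In particular:*

*(a) If $n$ is fixed, then in distribution*

$$\frac{H_A}{N^{2/3}}\ \longrightarrow\ \tfrac32\,\gamma^{2/3}\;\mathbb E_\xi\Big(\sum_{k\ge1}\xi_k^2/(\beta_k^\infty)^2\Big)^{-1/3}.$$

*For the original model $n=0$, this limit is not deterministic.*

*(b) If $n\to\infty$, then $H_A/(N^{2/3}n^{1/3})\to\frac32\gamma^{2/3}\approx1.21$ in probability.*

The proof is in Appendix A.

### 2.2 Discussion

The exponent has a simple heuristic explanation. The matrix $A^+$ weights the $k$th singular direction by about $1/(n+k)$. The first $k\gg n$ coordinates of $A^+\operatorname{sign}(Ac)$ cost about $k$ nats to describe, and they fix its direction up to an angle $\sqrt{\bar n/k}$. This leaves about $N\sqrt{\bar n/k}$ output signs undecided. The two costs balance at $k=m$. At the size $N=5000$ simulated by Goldt et al., $m\approx290$, whereas $N\log2\approx3470$.

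The constant comes from two different Gaussian equivalences. The first layer obeys (2) on the directions that matter. These are the directions that $A$ nearly annihilates, so the inverse amplifies the noise term of (2) and buries the linear term. The second layer acts on the direction of its input as a Gaussian channel, but not the one given by (2). Its signal-to-noise ratio is of order $N^2/m$ rather than $N$, and for fixed $n$ it varies from sample to sample. The constant $\gamma$ is familiar from the perceptron: $1/(\pi\gamma)\approx0.442$ is the coefficient of the Bayes learning curve of Opper and Haussler (1991).

Two examples, both proved in Appendix B, separate the role of weight tying from that of the spectrum.

**Example 1 (Transposed weights).** If $n=0$ and $A^{-1}$ is replaced by $A^\top$, the expected entropy is of order $N$. Tying the layers does not by itself cause the collapse.

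**Example 2 (Power-law spectra).** Let $h_k=k^{-\alpha/2}\xi_k$ for $k\le N$, with $\alpha>1$, and let $G$ be an $N\times N$ standard Gaussian matrix. Put $B_\alpha=\pi/(2\sin(\pi/\alpha))$. The entropy $H_G$ of $\operatorname{sign}(Gh)$ satisfies, in probability,

$$\frac{H_G}{N^{2/(\alpha+1)}}\to\Big(1+\frac1\alpha\Big)B_\alpha\;\mathbb E\Big(\frac{\alpha\gamma^2}{2B_\alpha\sum_{k\ge1}k^{-\alpha}\xi_k^2}\Big)^{1/(\alpha+1)}.$$

By the chain rule, $\mathbb EH_G$ is also the cumulative Bayes log-loss of a noiseless teacher-student perceptron with input spectrum $k^{-\alpha}$. The per-sample exponent $(\alpha-1)/(\alpha+1)$ agrees with the rate derived for max-margin classification by Cui et al. (2023).

## 3 Analysis of learning on data from the inverse generator

Both results of this section are proved in Appendix B.

### 3.1 No student beats a constant

Let $\mathsf{pmse}(\phi)=\frac12\mathbb E_c(\phi(x)-y)^2$. The best constant predictor achieves $\frac12\operatorname{Var}(y)$.

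**Corollary 2.** *Let $n=o(N)$. Let the teacher (1) have fixed width $M$, i.i.d. standard Gaussian weights $\tilde W$, and labels bounded by $y_{\max}$. Then*

$$\mathbb E_{\tilde W}\Big[\tfrac12\operatorname{Var}(y)-\inf_\phi\mathsf{pmse}(\phi)\Big]\le\frac{y_{\max}^2H_A}{\lfloor N/M\rfloor}=O_{\mathbb P}\big((\bar n/N)^{1/3}\big).$$

*The infimum runs over all functions, including those that depend on $A$ and $\tilde W$.*

For the odd activation used by Goldt et al., the zero function is thus asymptotically optimal. A student that sends its second layer to zero, as theirs did, reaches essentially the best possible error. We do not analyse the training trajectory, nor claim that the rate in Corollary 2 is sharp.

### 3.2 Conditions for Gaussian equivalence

**Proposition 3.** *Let $W$ and $\tilde W$ be independent standard Gaussian matrices with a fixed number of rows, and let $n=o(N)$.*

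*(a) If $n\to\infty$, the law of $(\lambda,\nu)$ given $(A,W,\tilde W)$ converges in probability to a standard Gaussian, weakly and in second moments.*

*(b) If $n$ is fixed, then $\mathbb E\|\Omega\|_{\rm op}$ is of order $N$ and the GEP fails.*

Part (b) accounts for the large eigenvalue seen in simulations. For $1\ll n\ll N$, random projections of the output look like those of $N$ independent bits, although its entropy is $o(N)$.

## Appendix A. Proof of the Entropy Collapse Theorem

We first state a result about a single sign layer with a general input (Sec. A.1). We then deduce Theorem 1 (Sec. A.2) and prove the general result (Sec. A.3). Throughout, $\varepsilon=m/N$ and $r_0=N^2/m$, and $\varphi$ is the standard Gaussian density. We often use that $\mathbb Ee^T\le1$ implies $\mathbb ET_+\le1$ and $\mathbb ET_+^2\le2$.

### A.1 One sign layer at vanishing rate

Let $\mu$ be a probability measure on the unit sphere of $\mathbb R^d$, let $u\sim\mu$, and let $G$ be an independent $N\times d$ standard Gaussian matrix. Denote by $H_G(\mu)$ the entropy of $\operatorname{sign}(Gu)$ for fixed $G$ and $\mu$. Define

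$$i_r(u)=\mathrm{KL}\Big(\mathcal N(\sqrt r\,u,I)\,\Big\|\int\mathcal N(\sqrt r\,u',I)\,\mu(du')\Big),\qquad \mathcal R(u)=\inf_{r>0}\Big\{i_r(u)+\frac{\gamma^2N^2}{2r}\Big\}.$$

**Theorem 4.** *Let $m$ be any sequence with $m\to\infty$ and $m/N\to0$. Let $d$ and $\mu$ depend arbitrarily on $N$; the measure $\mu$ may be random, independently of $G$. If $i_{r_0}(u)/m$ is uniformly integrable, then*

$$\mathbb E\Big|H_G(\mu)-\int\mathcal R\,d\mu\Big|=o(m).$$

### A.2 Proof of Theorem 1

#### A.2.1 Singular values

Let $\beta_k^0$ be the analogue of $\beta_k$ for the top $N\times N$ block of $A$. We use three published facts.

- For $k\le N/2$, $\mathbb P(k/C\le\beta^0_k\le Ck)\ge1-Ce^{-k^2/C}$ (Szarek, 1991).
- $\mathbb P\big(s_1\le\delta(\sqrt{N+n}-\sqrt{N-1})\big)\le(C\delta)^{n+1}+e^{-N/C}$ (Rudelson and Vershynin, 2009).
- $\beta_k^0/k\to\pi/2$ in probability if $\sqrt N\le k=o(N)$, by the local Marchenko–Pastur law at the hard edge (Ajanki et al., 2014).

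Interlacing gives $\beta_k^0\le\beta_k\le\beta_{k+n}^0$ whenever the indices are in range. Also $n=o(m)$, and $\|A\|_{\rm op}\le3\sqrt N$ with high probability. After discarding an event of arbitrarily small probability, we may therefore condition on the singular values and assume

$$\frac{n+k}{C_0}\le\beta_k\le C_0(n+k)\quad(k\le N),\qquad \frac{\beta_{\lceil vm\rceil}}m\to\frac{\pi v}2\quad(v>0). \tag{A.1}$$

Constants may now depend on $C_0$.

Write $A=U\binom{\operatorname{diag}(s)}{0}V^\top$ with independent Haar matrices $U$ and $V$, and rename $V^\top c$ as $c$. Let $b=(s_kc_k)_{k\le N}$, padded with $n$ zeros. Then

$$x=\operatorname{sign}(Vh),\qquad h_k=\frac{\sqrt{\bar n}\,z_k}{\kappa\beta_k}\quad(k\le N),\qquad z=U^\top\operatorname{sign}(Ub).$$

The vector $h$ does not involve $V$. Let $\mu$ be the law of $u=h/\|h\|$ given $U$, and let $h^\xi_k=\sqrt{\bar n}\,\xi_k/\beta_k$.

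#### A.2.2 Gaussian comparison for the first layer

**Lemma 5.** *Let $z,z'$ come from independent latent vectors $c,c'$ and the same $U$. They can be coupled with independent standard Gaussian vectors $\xi,\xi'$ so that the following holds for every $\delta>0$ and large $N$, outside an event of probability $e^{-N/C_\delta}$. For all $k\le N$,*

$$|z_k-\kappa\xi_k|\le\delta|\xi_k|+\varrho_k,\qquad |z'_k-\kappa\xi'_k|\le\delta(|\xi_k|+|\xi'_k|)+\varrho_k,$$

*where $\varrho_k=C\beta_k(|c_k|+|c_k'|)/N$. Moreover $\|c\|,\|c'\|\le2\sqrt N$ and $\sum_{k\le N}z_k^2\ge N/2$.*

*Proof.* Condition on $c,c'$. Let $E=\operatorname{span}(b,b')$ and let $\Pi$ project onto $E^\perp$. If an orthogonal $O$ fixes $E$ pointwise, replacing $U$ by $UO$ turns $(z,z')$ into $(O^\top z,O^\top z')$. Hence in the QR decomposition $\Pi[z,z']=Q\Theta$, the frame $Q$ can be taken uniform in $E^\perp$. We can therefore construct independent standard Gaussian $\xi,\xi'$ with QR decomposition $\Pi[\xi,\xi']=Q\Theta_0$. This gives

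$$[z,z']=[\xi,\xi']\,\Theta_0^{-1}\Theta+[\ell,\ell'],\qquad \ell,\ell'\in E,$$

with $\Theta_0^{-1}\Theta$ upper triangular.

Each approximation that follows holds to any fixed accuracy outside an exponentially small event, by Bernstein's inequality. First, $\Theta_0/\sqrt N\approx I$. By (A.1), $b$ and $b'$ are nearly orthogonal and have norms of order $N$.

Realise the Gram–Schmidt frame of $(Ub,Ub')$ as that of two independent standard Gaussian vectors $g,g'$. Then $Ub$ and $Ub'$ are positive multiples of $g$ and $g'+\rho g$, with $\rho\approx0$. So $\operatorname{sign}(Ub')$ differs from $\operatorname{sign}(g')$ in a small fraction of coordinates. Now $\Theta^\top\Theta$ is the Gram matrix of the two sign vectors after projecting out $g$ and $g'$. Since $\mathbb E|g_1|=\sqrt{2/\pi}$, we get $\Theta/\sqrt N\approx\kappa I$.

It follows that $\|\ell\|,\|\ell'\|\le C\sqrt N$. Their coefficients in the basis $b,b'$ are thus $O(N^{-1/2})$, which gives $|\ell_k|,|\ell_k'|\le\varrho_k$. Finally, $\sum_{k\le N}z_k^2\ge(z\cdot b)^2/\|b\|^2=\|g\|_1^2/\|g\|^2\approx2N/\pi$. ∎

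The lemma implies

$$\|h-h^\xi\|+\|h'-h^{\xi'}\|\xrightarrow{\ \mathbb P\ }0,\qquad \mathbb Ez_k^8\le C,\qquad \mathbb E\|h\|^2+\mathbb E\|h\|^{-4}\le C. \tag{A.2}$$

The exceptional event does not affect these moments, because $1\le\sum_{k\le N}z_k^2\le2N$ always holds. For the negative moment, take $\delta=\kappa/2$. Off the exceptional event,

$$\|h-h^\xi\|\le\tfrac12\|h^\xi\|+C\sqrt{\bar n/N},\qquad \|h\|\ge C^{-1}\sqrt{\bar n/N},$$

so $\|h^\xi\|\le C\|h\|$. Moreover $\|h^\xi\|^2\ge(C\bar n)^{-1}\sum_{k\le5\bar n}\xi_k^2$, and the inverse of the right side has bounded second moment.

#### A.2.3 The Gaussian channel

**Lemma 6.** *For each $a>0$, $i_{ar_0}(u)/m-\sqrt a/\|h\|\to0$ in probability. Moreover, $i_{r_0}(u)/m$ is uniformly integrable.*

*Proof.* Put $\tau=a/\|h\|^2$ and $\Lambda_k(\sigma)=\sigma m^2/\beta_k^2$. Both $\tau$ and $1/\tau$ are tight. Since $m^3=N^2\bar n$, the channel input $v=\sqrt{ar_0}\,u$ has coordinates $v_k=\Lambda_k(\tau)^{1/2}z_k/\kappa$. Let $Y=v+Z$ with $Z$ standard Gaussian, and let $q_\sigma$ be the density of $\mathcal N(0,I+\Lambda(\sigma))$. Then

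$$\mathrm{KL}(\mathcal N(v,I)\|q_\sigma)=\frac12\sum_k\Big[\log(1+\Lambda_k(\sigma))+\frac{\Lambda_k(\sigma)}{1+\Lambda_k(\sigma)}\Big(\frac{\tau z_k^2}{\sigma\kappa^2}-1\Big)\Big]. \tag{A.3}$$

For fixed $\sigma$, each of the three sums

$$\frac1{2m}\sum_k\log(1+\Lambda_k),\qquad\frac1m\sum_k\frac{\Lambda_k}{1+\Lambda_k},\qquad\frac1m\sum_k\frac{\Lambda_k}{1+\Lambda_k}\frac{z_k^2}{\kappa^2} \tag{A.4}$$

tends to $\sqrt\sigma$. For the first two, use (A.1) and dominated convergence. The third converges in probability, by Lemma 5, the law of large numbers, and the bound $\sum_k\Lambda_k\varrho_k^2=O(m^2/N)=o(m)$. By monotonicity, the convergence is locally uniform in $\sigma$.

*Upper bound.* Let $p$ be the density of $Y$ given $U$, and let $q=\sum_{j\ge1}q_{j/m}/(j(j+1))$. The variable $T=\mathbb E_Z\log(q(Y)/p(Y))$ satisfies $\mathbb Ee^T\le1$ by Jensen's inequality. For every $j$,

$$i_{ar_0}(u)\le\mathrm{KL}(\mathcal N(v,I)\|q_{j/m})+\log(j(j+1))+T.$$

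The choice $j=\lceil m\tau\rceil$ gives $i_{ar_0}(u)\le m\sqrt\tau+o_{\mathbb P}(m)$. The choice $j=\lceil m\rceil$, with (A.2), (A.3) and Hölder's inequality, bounds $i_{r_0}(u)/m$ in $L^{4/3}$.

*Lower bound.* Fix $\eta\in(0,1)$. For the rest of the proof, restrict all vectors and densities to the coordinates $\mathcal W=\{k:\eta m\le k\le m/\eta\}$. This can only decrease $i_{ar_0}(u)$.

Set $J=\lceil m\tau\rceil$ if $\eta\le\tau\le1/\eta$ and $\sum_{\mathcal W}z_k^2\le|\mathcal W|$, and set $J=0$ otherwise. The second condition holds with probability tending to one, since $\kappa<1$. Let $p_j$ be the sub-probability density of $Y$ on $\{J=j\}$ given $U$. As $J$ takes $O(m)$ values,

$$\mathbb E\,[p(Y)/p_J(Y)]=O(m). \tag{A.5}$$

For $j\ne0$, introducing a second latent vector gives

$$\mathbb E\int\frac{p_j^2}{q_{j/m}}=\mathbb E\big[1_{J=J'=j}\,\mathcal K_j(v,v')\big],\qquad \mathcal K_j(v,v')=\int\frac{\varphi(w-v)\varphi(w-v')}{q_{j/m}(w)}\,dw.$$

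The entries of $\Lambda=\Lambda(j/m)$ are bounded on $\mathcal W$. Hence $\log\mathcal K_j$ is a constant of size $O(m)$ plus a quadratic form of bounded operator norm. In particular $\mathcal K_j\le e^{Cm}$ on $\{J=J'=j\}$.

On the same event, and off the exceptional event of Lemma 5, the vectors $v,v'$ lie within $(C\delta+o(1))\sqrt m$ of $\Lambda^{1/2}\xi,\Lambda^{1/2}\xi'$. Since $\mathbb E\,\mathcal K_j(\Lambda^{1/2}\xi,\Lambda^{1/2}\xi')=\int q_{j/m}=1$, we obtain

$$\mathbb E\big[1_{J\ne0}\;p_J(Y)/q_{J/m}(Y)\big]\le O(m)\big(e^{C\delta m+o(m)}+e^{Cm-N/C_\delta}\big).$$

Here $\delta$ is arbitrary and $m=o(N)$. Together with (A.5) and Markov's inequality, this gives $\log(p(Y)/q_{J/m}(Y))\le o_{\mathbb P}(m)$ on $\{J\ne0\}$.

On that event, given $(U,c)$, the variable $\log(\varphi(Z)/q_{J/m}(Y))$ has variance $O(m)$, and its mean is (A.3) restricted to $\mathcal W$. The argument for (A.4) then shows that $\iota=\log(\varphi(Z)/p(Y))$ satisfies

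$$\frac\iota m\ge\frac12\int_\eta^{1/\eta}\log\Big(1+\frac{4\tau}{\pi^2w^2}\Big)dw-o_{\mathbb P}(1)\qquad\text{on }\{J\ne0\}.$$

Finally, $i_{ar_0}(u)\ge\mathbb E_Z\iota$, and $\mathbb E\iota_-\le1$ because $\mathbb Ee^{-\iota}\le1$. So the same lower bound holds for $i_{ar_0}(u)/m$. As $\eta\to0$, the integral increases to $\sqrt\tau$ and $\limsup_N\mathbb P(J=0)\to0$. ∎

#### A.2.4 Final steps

The function $i_r(u)$ is non-decreasing in $r$. Applying Lemma 6 on finer and finer grids of $a$ shows that $\mathcal R(u)/m$ is within $o_{\mathbb P}(1)$ of

$$\min_{a>0}\Big\{\frac{\sqrt a}{\|h\|}+\frac{\gamma^2}{2a}\Big\}=\tfrac32\gamma^{2/3}\|h\|^{-2/3}.$$

By uniform integrability, the difference also vanishes in $L^1$. By (A.2), the first two moments over $U$ of $\mathbb E_c\|h\|^{-2/3}$ differ by $o(1)$ from those of the constant $\mathbb E_\xi\|h^\xi\|^{-2/3}$. Theorem 4 now yields

$$H_G(\mu)=\tfrac32\gamma^{2/3}\,m\,\mathbb E_\xi\|h^\xi\|^{-2/3}+o_{\mathbb P}(m). \tag{A.6}$$

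It remains to replace $G$ by $V$. Couple them through the QR decomposition $G=V\Gamma$. The triangular matrix $\Gamma$ is independent of $V$ and has independent entries, standard Gaussian above the diagonal and $\Gamma_{kk}\sim\chi_{N-k+1}$ on it. Therefore

$$\mathbb E\|\Gamma h/\sqrt N-h\|^2\le\frac CN\sum_kk\,\mathbb Eh_k^2\le C\varepsilon^3\log(1/\varepsilon).$$

Given $h$ and $\Gamma$, each coordinate of $\operatorname{sign}(Vh)$ differs from that of $\operatorname{sign}(Gh)$ with probability $\angle(h,\Gamma h)/\pi\le\|\Gamma h/\sqrt N-h\|/\|h\|$. By (A.2), the mean of this probability is $\bar p\le C\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}$. The entropies of two sign vectors differ by at most the entropy of their disagreement pattern. So subadditivity and concavity give

$$\mathbb E|H_A-H_G(\mu)|\le NH_2(\bar p)=o(m).$$

Since $m\,\mathbb E_\xi\|h^\xi\|^{-2/3}=N\,\mathbb E_\xi\|A^+\xi\|^{-2/3}$, this proves (4). The two-sided bound on $H_A/m$ follows from (A.1).

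For (a), the tail of $\sum_k\xi_k^2/\beta_k^2$ is uniformly small by (A.1), and the integrand is dominated by $\beta_1^{2/3}|\xi_1|^{-2/3}$. Finite-dimensional convergence therefore suffices. The limit is almost surely positive and at most $C(\beta_1^\infty)^{2/3}$. For $n=0$, the law of $\beta_1^\infty$ charges every neighbourhood of zero (Edelman, 1988), so the limit is not constant.

For (b), every diagonal entry of $(A^\top A)^{-1}$ has the law of $1/\chi^2_{\bar n}$. Hence $\mathbb E_\xi\|h^\xi\|^2=(\bar n/N)\operatorname{tr}(A^\top A)^{-1}\to1$ in $L^1$. By (A.1), the variance of $\|h^\xi\|^2$ over $\xi$ is $O(1/\bar n)$ and $\mathbb E_\xi\|h^\xi\|^{-4}\le C$. Thus $\mathbb E_\xi\|h^\xi\|^{-2/3}\to1$. ∎

### A.3 Proof of Theorem 4

We observe $u$ through sign bits and a Gaussian channel at once, and show that the rescaled information solves a Hamilton–Jacobi equation. This strategy is due to Mourrat (2021); see also Chen and Xia (2021). Adding one measurement at a time follows Reeves and Pfister (2016). Deducing overlap concentration from a Gaussian side channel follows Barbier and Macris (2019). Here the prior has no product structure, and the overlap must be controlled on the vanishing scale $\varepsilon^2$.

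#### A.3.1 Joint observations

Fix $\mu$ for now. Let $g_i$ be the rows of $G$. The data consist of $G$, the bits $x_i=\operatorname{sign}(g_i\cdot u)$ for $i\le\ell$, and $Y=\sqrt r\,u+Z$. Their information density is

$$L(\ell,r)=-\log\int1\{\operatorname{sign}(g_i\cdot u')=x_i,\ i\le\ell\}\,e^{\sqrt rZ\cdot(u'-u)-\frac r2\|u'-u\|^2}\mu(du').$$

Put $F_u=\mathbb E[L\mid u]$ and $F=\mathbb EL$. As a relative entropy, $F_u$ is non-negative and non-decreasing in both arguments. Also $F_u(0,r)=i_r(u)$ and $F(N,0)=\mathbb EH_G(\mu)$.

Write $\langle\cdot\rangle$ for posterior averages, $u^0=u$, and $u^1,u^2,\dots$ for posterior samples. Given the data, all the $u^i$ are i.i.d. Let $e(\ell,r)=\mathbb E\|u-\langle u^1\rangle\|^2$, which is non-increasing in both arguments. Let $P$ be the posterior probability that $x_{\ell+1}=1$. The I-MMSE identity (Guo et al., 2005) and the chain rule give

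$$\partial_rF=\tfrac12e,\qquad F(\ell+1,r)-F(\ell,r)=\mathbb EH_2(P).$$

In particular, $F$ is concave in each argument and $e\le2F/r$.

**Lemma 7.** *With a universal constant $C$,*

$$\mathbb E\min(P,1-P)^{3/4}\le C\sqrt{e(\ell,r)}, \tag{A.7}$$

$$F(\ell+1,r)-F(\ell,r)\le C\sqrt{F(0,r)/r}, \tag{A.8}$$

$$\mathbb E\operatorname{Var}(L(\ell,r)\mid u)\le C\ell\sqrt{e(\ell-1,r)}+r\,e(\ell,r). \tag{A.9}$$

*Proof.* Fix the posterior. Let $\sigma^2$ be its total variance and $\hat u$ a unit vector along its mean, so that $\langle\|u^1-\hat u\|^2\rangle\le2\sigma^2$. With $\zeta=g_{\ell+1}\cdot\hat u$,

$$\min(P,1-P)\le\big\langle1\{|g_{\ell+1}\cdot(u^1-\hat u)|\ge|\zeta|\}\big\rangle.$$

By Chebyshev's inequality, the mean of the right side given $\zeta$ is at most $\min\{1,2\sigma^2(1+\zeta^{-2})\}$. The $3/4$ power of this bound has mean at most $C\sigma$. Jensen's inequality gives (A.7).

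Both $H_2(P)$ and $P\log^2P+(1-P)\log^2(1-P)$ are at most $C\min(P,1-P)^{3/4}$. The first bound gives (A.8). For (A.9), tensorise the variance over $g_1,\dots,g_\ell,Z$. Deleting bit $i$ changes $L$ by the logarithm of that bit's probability given the remaining data, so the second bound controls each of the first $\ell$ terms. The last term follows from the Gaussian Poincaré inequality, since $\|\nabla_ZL\|^2=r\|u-\langle u^1\rangle\|^2$. ∎

#### A.3.2 Restriction to a homogeneous prior

For a set $S$, let $L^S$ and $F^S$ be defined from the prior $\mu(\cdot\mid S)$. Then $\Delta=L-L^S=\log(\langle1_S\rangle/\mu(S))$. When $u\sim\mu(\cdot\mid S)$, we have $\Delta\le-\log\mu(S)$ and $\mathbb Ee^{-\Delta}\le1$. Hence

$$0\le\mathbb E\Delta\le-\log\mu(S),\qquad\mathbb E\Delta^2\le\log^2\mu(S)+2. \tag{A.10}$$

By concavity and (A.8), $F^S(N,ar_0)\le(1+a)(2F^S(0,r_0)+Cm)$ for $a\ge0$. Using (A.10) on both sides,

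$$\int_SF_u(N,ar_0)\,d\mu\le(1+a)\int_S(2i_{r_0}+Cm)\,d\mu+1.$$

This can be averaged over a random $\mu$. So for each $t\in[0,1]$ and $a\ge0$, the variable $F_u(\lfloor tN\rfloor,ar_0)/m$ is uniformly integrable. The same holds for $\mathcal R/m\le i_{r_0}/m+\gamma^2/2$.

Deleting row $i$ of $G$ lowers $H_G(\mu)$ by the entropy of $x_i$ given the other bits. These decrements lie in $[0,\log2]$ and sum to at most $H_G(\mu)$. The Efron–Stein inequality thus gives $\mathbb E\operatorname{Var}_GH_G(\mu)\le\mathbb EH_G(\mu)=O(m)$. It therefore suffices to prove

$$F_u(N,0)-\mathcal R(u)=o_{\mathbb P}(m).$$

Suppose instead that, along a subsequence, $|F_u(N,0)-\mathcal R(u)|\ge\delta m$ with probability at least $\delta$. Conditionally on this event, the array of values $F_u(\lfloor tN\rfloor,ar_0)/m$ at rational $(t,a)$ is tight in the product topology. Take a point $f$ in the support of a subsequential limit law, and shrink its neighbourhoods slowly enough. This produces realisations of $\mu$ and sets $S$ with $\mu(S)\ge1/m$, on which the discrepancy is at least $\delta m$ and

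$$\sup_{u\in S}\big|F_u(\lfloor tN\rfloor,ar_0)/m-f(t,a)\big|\to0\qquad\text{for all rational }(t,a).$$

By monotonicity of $i_r$, the ratio $\mathcal R/m$ converges uniformly on $S$ to the right side of

$$f(1,0)=\inf_{a>0}\Big\{f(0,a)+\frac{\gamma^2}{2a}\Big\}. \tag{A.11}$$

Proving (A.11) will thus give a contradiction.

From now on, the prior is $\mu(\cdot\mid S)$. By (A.10), we still have $F_u/m\to f$ in $L^2$ at rational points. By (A.8) and $\partial_rF\le F/r$, the function $f$ extends to a locally Lipschitz function on $[0,1]\times(0,\infty)$, non-decreasing and concave in each variable. Monotonicity of $F_u$ extends the convergence to all these points. For $t,a>0$, the right side of (A.9) is $O(m)$, because $e\le2F/r$. Hence

$$L(\lfloor tN\rfloor,ar_0)/m\to f(t,a)\quad\text{in }L^1. \tag{A.12}$$

We also need continuity at the corner $(1,0)$. Let $\theta$ be the angle between $u^0$ and $u^1$ when $(\ell,r)=(N-1,0)$. A random hyperplane separates two points at angle $\theta$ with probability $\theta/\pi$, and $(1-\theta/\pi)e^{\theta/\pi}\le1$. Therefore

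$$\mathbb E\exp\big((N-1)\theta/\pi-L(N-1,0)\big)\le1.$$

Since $0\le L(N-1,0)\le L(N,0)$, it follows that $e(N-1,0)\le C(1+\mathbb EL(N,0)^2)/N^2$. Inserting this into (A.9) gives

$$\mathbb EL(N,0)^2\le O(m^2)+C\sqrt{1+\mathbb EL(N,0)^2}.$$

The left side is finite because the bits take finitely many values, so it is $O(m^2)$. Thus $e(N,0)=O(\varepsilon^2)$, which gives $f(1,a)\le f(1,0)+Ca$ and

$$f(1,0+)=f(1,0). \tag{A.13}$$

#### A.3.3 The information in one more bit

**Lemma 8.** *Let $0<t<1$ and $a>0$. Suppose that $f(t,\cdot)$ is differentiable at $a$, and put $p=2\partial_af(t,a)$. Then*

$$f(t',a)\le f(t,a)+(t'-t)\,\gamma\sqrt p\qquad\text{for all }t'\in[0,1].$$

*Proof.* Take $\ell=\lfloor tN\rfloor$ and $r=ar_0$, and let $D_{ij}=1-u^i\cdot u^j$. By concavity in $r$, we have $\mathbb ED_{01}/\varepsilon^2=e(\ell,r)/\varepsilon^2\to p$.

*Step 1: the distance between samples concentrates.* Let

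$$X=\sqrt rZ\cdot(u^1-u^0)-2rD_{01}=\sqrt rY\cdot(u^1-u^0)-rD_{01}.$$

For $0<|\eta|<1$, the definition of $L$ gives

$$\big\langle e^{\eta X-\eta^2rD_{01}}\big\rangle=e^{L(\ell,r)-L(\ell,(1+\eta)^2r)}.$$

Hence

$$\mathbb E[\eta(X+apm)]_+\le1+\eta^2r\,\mathbb ED_{01}+\mathbb E\big|L(\ell,(1+\eta)^2r)-L(\ell,r)-\eta apm\big|.$$

Divide by $|\eta|m$, let $N\to\infty$ using (A.12), and then let $\eta\to0$ from either side. This shows that $X/m\to-ap$ in $L^1$. Exchanging $u^0$ and $u^1$ in the second expression for $X$ gives $\mathbb E[X\mid D_{01}]=-rD_{01}$. Therefore $D_{01}/\varepsilon^2\to p$ in $L^1$, and the same holds for every pair $i\ne j$.

*Step 2: the entropy of the next bit.* Let $\mathcal E_k$ be the event that the hyperplane normal to $g=g_{\ell+1}$ separates $u^0$ from each of $u^1,\dots,u^k$. Expanding the logarithms in $H_2$,

$$\mathbb EH_2(P)=\sum_{k\ge1}\frac1k\,\mathbb E\big[P(1-P)^k+(1-P)P^k\big]=\sum_{k\ge1}\frac{\mathbb P(\mathcal E_k)}k.$$

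The bracket is at most $2k^{-1/4}\min(P,1-P)^{3/4}$. By (A.7), $\mathbb P(\mathcal E_k)\le Ck^{-1/4}\varepsilon$, so after dividing by $\varepsilon$ we may take limits term by term.

Given the samples, write $g\cdot u^i=(1-D_{0i})\,g\cdot u^0+\varepsilon\zeta_i$. The Gaussian vector $\zeta$ is independent of $g\cdot u^0$, and by Step 1 its covariance satisfies

$$\varepsilon^{-2}(D_{0i}+D_{0j}-D_{ij}-D_{0i}D_{0j})\to p\,(1+1_{i=j})$$

in probability. The limit is the covariance of $\sqrt p\,(\omega_i-\omega_0)$ for i.i.d. standard Gaussian $\omega_i$. The conditional probability of $\mathcal E_k$, divided by $\varepsilon$, equals

$$2\int_0^\infty\varphi(\varepsilon v)\,\mathbb P_\zeta\big((1-D_{0i})v+\zeta_i<0,\ 1\le i\le k\big)\,dv.$$

By dominated convergence, this tends in probability to

$$\sqrt{2p/\pi}\;\mathbb E\big(\omega_0-\max_{1\le i\le k}\omega_i\big)_+=\sqrt{2p/\pi}\int_{\mathbb R}\Phi^k(1-\Phi)\,dv.$$

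It is also at most $\sqrt{D_{01}}/\varepsilon$, which is bounded in $L^2$, so the means converge as well. Summing over $k$ gives $\mathbb EH_2(P)/\varepsilon\to\gamma\sqrt p$. Concavity of $F$ in $\ell$ completes the proof. ∎

#### A.3.4 Solving the equation

For $\sigma>0$ and $0\le t<1$, define

$$\psi(t)=\min_{a>0}\Big\{f(t,a)+\sigma a+\frac{\gamma^2(1-t)^2}{2a}\Big\}.$$

For $t$ bounded away from $1$, the minimisers stay in a compact subset of $(0,\infty)$. So $\psi$ is locally Lipschitz on $[0,1)$.

At a minimiser $a$, the concave function $f(t,\cdot)$ is touched from below by a smooth function. It is therefore differentiable there, and $p=2\partial_af(t,a)$ satisfies $\sqrt{p+2\sigma}=\gamma(1-t)/a$. Using this same $a$ at a nearby time $t'$, Lemma 8 gives, for $0<t<1$,

$$\psi(t')\le\psi(t)+(t'-t)\,\gamma\big(\sqrt p-\sqrt{p+2\sigma}\big)+O((t'-t)^2).$$

This holds on both sides of $t$, so $|\psi'|\le\gamma\sqrt{2\sigma}$ almost everywhere.

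As $t\uparrow1$, $\psi(t)\to f(1,0+)$. The choice $a=1-t$ gives the upper bound, and $f(t,a)\ge tf(1,a)$ gives the lower bound. With (A.13), we conclude that $|\psi(0)-f(1,0)|\le\gamma\sqrt{2\sigma}$. Letting $\sigma\to0$ proves (A.11), and hence Theorem 4. ∎

## Appendix B. Proofs of the examples and of the results of Sec. 3

**Example 1.** Let $w=A^\top\operatorname{sign}(Ac)$ and $x=\operatorname{sign}(w)$. The law of $(c,w)$ is invariant under simultaneous rotations. So, for $O$ Haar,

$$\mathbb E[x\cdot c]=\mathbb E\|Oe_1\|_1\;\mathbb E[c\cdot w/\|w\|].$$

Since $c\cdot w=\|Ac\|_1$ and $\|w\|\le\sqrt N\|A\|_{\rm op}$, this is at least $N/C$. Under the product of the marginal laws of $x$ and $c$, the variable $x\cdot c/\sqrt N$ is standard Gaussian. The Donsker–Varadhan inequality, applied to $(x\cdot c)^2/(4N)$, then bounds $\mathbb E_c(x\cdot c)^2/N$ by $4H+2$, where $H$ is the entropy of $x$ given $A$. The claim follows.

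**Example 2.** Take $m=N^{2/(\alpha+1)}$, so that $r_0=m^\alpha$. The proof of Lemma 6 applies with $z_k/\kappa=\xi_k$ exactly and $\Lambda_k(\sigma)=\sigma(m/k)^\alpha$. The first sum in (A.4) now tends to $B_\alpha\sigma^{1/\alpha}$, and the other two again have a common limit. Theorem 4 gives

$$H_G/m-\mathbb E\min_{a>0}\big\{B_\alpha(a/\|h\|^2)^{1/\alpha}+\gamma^2/(2a)\big\}\to0,$$

and evaluating the minimum gives the stated constant.

**Corollary 2.** The quantity in brackets equals $\frac12\operatorname{Var}(\mathbb E[y\mid x])$. By Pinsker's inequality, it is at most $y_{\max}^2I(\nu;x)$. The row space of $\tilde W$ is a uniformly random $M$-dimensional subspace. Take $\lfloor N/M\rfloor$ mutually orthogonal subspaces, each with this law. The projections of $c$ onto them are independent, so their mutual informations with $x$ sum to at most $I(c;x)=H_A$. Averaging and applying Theorem 1 proves the claim.

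**Proposition 3.** Let $x,x'$ come from independent latent vectors, and work under (A.1). The law of large numbers over $V$ gives $x\cdot x'/N-\frac2\pi\arcsin(u\cdot u')\to0$ in probability. By (A.2), we may replace $u,u'$ by the directions $u^\xi,u^{\xi'}$ of $h^\xi,h^{\xi'}$.

(a) The variance of $h^\xi\cdot h^{\xi'}$ is $O(1/\bar n)$, so $x\cdot x'/N\to0$. Also $\|x\|^2=N$, $\|c\|^2/N\to1$ and $c\cdot c'/N\to0$. After averaging over the weights, $(\lambda,\nu)$ and $(\lambda',\nu')$ therefore converge to independent standard Gaussian vectors, with all moments bounded. As in Diaconis and Freedman (1984), the conditional mean of any continuous test function of polynomial growth then converges in $L^2$.

(b) By sign symmetry, $\mathbb E(u^\xi\cdot u^{\xi'})^2\ge(\mathbb E(u_1^\xi)^2)^2$. For fixed $n$, this is bounded below by (A.1). Hence

$$\mathbb E\|\Omega\|_F^2=\mathbb E(x\cdot x')^2\ge N^2/C.$$

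Since $\operatorname{tr}\Omega=N$, we have $\|\Omega\|_F^2/N\le\|\Omega\|_{\rm op}\le N$, which proves the first claim.

One student pre-activation $\lambda$ has mean zero over $c$, and its fourth cumulant satisfies

$$\mathbb E_W\big[\mathbb E_c\lambda^4-3(\mathbb E_c\lambda^2)^2\big]=-6\|\Omega\|_F^2/N^2.$$

Unconditionally, $\lambda$ is standard Gaussian, so all its conditional moments are uniformly integrable. The GEP would therefore force the mean of this cumulant to tend to zero, which contradicts the bound above. ∎
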